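\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{fact}[teo]{Fact}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\bA}{\mathbf A}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\tr}{tr}

\title[Resolvent evaluations cannot replace critical preconditioners]
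{Additional resolvent evaluations cannot replace critical preconditioners
in primal-dual splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With critical preconditioners, the primal-dual algorithm for composite
monotone inclusions runs in the range of a singular metric $V$ and therefore
stores fewer variables. We prove two converses, neither of which assumes that
each resolvent is evaluated only once per iteration. First, for any number of
operators, we characterize the degenerate metrics in whose range the problem
can be written as a quasinonexpansive fixed point problem using finitely many
resolvent evaluations. The characterization depends only on the kernel of the
metric and covers all deterministic algorithms, including nonlinear and
adaptive ones. Second, for two operators and prescribed preconditioners, we
remove every nonexpansiveness assumption: the least state dimension of a
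convergent splitting with constant coefficients is exactly the rank of $V$,
however many evaluations an iteration makes. In particular, two resolvents with
different step-sizes cannot be combined into a convergent splitting without
lifting.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines how much memory a splitting algorithm needs for the
following composite monotone inclusion.

\begin{pro}\label{prob}
Let $m\ge1$, let $n_0,\dots,n_m$ be positive integers with sum $N$, and, for
$1\le i\le m$, let $L_i$ be a nonzero real $n_i\times n_0$ matrix. An
\emph{instance} consists of a real Hilbert space $\K$ and maximally monotone
operators $A$ on $\K^{n_0}$ and $B_i$ on $\K^{n_i}$ such that
\begin{equation}
\bZ=\Big\{(x,u_1,\dots,u_m)\in\K^N \;\Big|\;
0\in Ax+\sum_{i=1}^mL_i^\top u_i,\ \ L_ix\in B_i^{-1}u_i\ \ (1\le i\le m)\Big\}
\end{equation}
is non-empty. The problem is to find a point of $\bZ$.
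\end{pro}

The algorithm knows the matrices, has access to the operators through their
resolvents, and has to work for every instance. The choice $\K=\R$ gives the
usual finite dimensional problem, and larger spaces $\K$ correspond to
vector-valued data. When every $L_i$ is the number $1$, the problem is to find
a zero of a sum of $m+1$ operators on a Hilbert space.

Suppose that $m=1$, write $L=L_1$ and $B=B_1$, and let $\Upsilon$ and $\Sigma$
be symmetric positive definite matrices. The primal-dual algorithm of
\cite{cp,condat,vu,cv} is the relaxed iteration of the map
$(x,u)\mapsto(x^+,u^+)$ given by
\begin{equation}\label{e:pd}
x^+=J_{\Upsilon A}(x-\Upsilon L^\top u),\qquad
u^+=J_{\Sigma B^{-1}}\big(u+\Sigma L(2x^+-x)\big),
\end{equation}
and its natural metric is
\begin{equation}\label{e:V}
V=V_{\Upsilon,\Sigma}=
\begin{pmatrix}\Upsilon^{-1}&-L^\top\\-L&\Sigma^{-1}\end{pmatrix}.
\end{equation}
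Brice\~no-Arias and Rold\'an \cite[Theorem~3.3]{br} showed that, when
$\|\sqrt\Sigma L\sqrt\Upsilon\|\le1$, this algorithm is a
Krasnosel'ski\u{\i}--Mann iteration in the range of $V$; see also \cite{bcln}.
Only $\rank V$ elements of $\K$ then have to be kept between iterations. This is
less than $N$ when the preconditioners are \emph{critical}, that is, when the
norm equals $1$. Douglas--Rachford splitting \cite{lm} is the case $L=1$,
$\Upsilon\Sigma=1$. We ask whether criticality is really needed for such a
reduction, and whether some other algorithm could run in a smaller space.

Lower bounds on the state dimension, or \emph{lifting}, start with Ryu
\cite{ryu}. He proved that Douglas--Rachford splitting is the only
unconditionally convergent splitting of two operators that has no lifting and
is \emph{frugal}, meaning that each resolvent is evaluated once per iteration.
He also proved, without frugality, that three operators require lifting. The
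minimal lifting of frugal methods was found in \cite{mt} for sums of operators,
in \cite{mbg} in the presence of forward steps, and in \cite{abt} for composite
problems; see \cite{xz} for a recent method attaining the last bound. The bound
of \cite{abt} counts whole copies of the underlying spaces, so it does not see
the rank of \eqref{e:V}. The averaged frugal methods with minimal lifting for
sums of operators are classified in \cite{acgn}.

One may expect criticality to become irrelevant once frugality is dropped.
Indeed, the resolvent for one preconditioner can be approximated at a linear
rate by repeated evaluations of the resolvent for any other, so an algorithm
can imitate a critical method to any fixed relative accuracy. We prove that
this does not help, in two different senses.

Our first result, Theorem~\ref{t:metric}, concerns the abstract setting of
\cite[Problem~2.3]{br}. It states that Problem~\ref{prob} can be written as a
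quasinonexpansive fixed point problem in the range of a positive semidefinite
matrix $W$ if and only if $\ker W$ is a \emph{critical subspace}. This is an
explicit linear-algebraic condition (Definition~\ref{d:crit}). Necessity holds
for every deterministic algorithm that makes finitely many evaluations, and so
allows line searches, inner loops and adaptive preconditioners. For $m=1$ the
condition says that, up to a change of sign, $\ker W$ lies in the kernel of one
of the matrices \eqref{e:V}.

Our main result, Theorem~\ref{t:main}, assumes no metric at all. For $m=1$ and
prescribed $\Upsilon$ and $\Sigma$, the least state dimension of a convergent
splitting with constant coefficients and any number of evaluations is exactly
$\rank V$. Thus the space used in \cite{br} cannot be made smaller. For $L=1$,
this removes frugality from Ryu's theorem that the two step-sizes must be equal
(Corollary~\ref{c:dr}). The proof regards a splitting as a matrix of
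noncommutative polynomials. We show that convergence forces it to carry a
constant positive definite form, and we then evaluate it at operators chosen
from this form, which need not be monotone.

Section~\ref{s:prelim} contains the notation and the definition of critical
subspaces. Section~\ref{s:range} treats iterations in the range of a linear
operator, and Section~\ref{s:linear} treats arbitrary convergent linear
splittings.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Notation}
We refer to \cite{bc} for monotone operator theory. Real matrices act on the
powers of $\K$ in the usual way. A vector $\xi\in\K^N$ has $N$
\emph{coordinates} in $\K$ and $m+1$ \emph{blocks} $\xi_i\in\K^{n_i}$. For
$\tau\in\R^N$ and $h\in\K$, the vector $\tau\otimes h$ has coordinates
$\tau^ah$. If $T$ is a subspace of $\R^N$, then $T\otimes\K$ is the span of
these vectors with $\tau\in T$. Given a symmetric positive semidefinite matrix
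$W$, we write $\scal{\cdot}{\cdot}_W=\scal{\cdot}{W\cdot}$, we denote the
associated seminorm by $\|\cdot\|_W$, and $P$ is the orthogonal projection onto
$\ran W$. Set
\begin{equation}
\begin{gathered}
A_0=A,\qquad A_i=B_i^{-1}\ \ (1\le i\le m),\qquad \bA=A_0\times\dots\times A_m,\\
S(x,u_1,\dots,u_m)=\Big(\sum_iL_i^\top u_i,-L_1x,\dots,-L_mx\Big).
\end{gathered}
\end{equation}
Then $S$ is skew and $\bZ$ is the set of zeros of the maximally monotone
operator $\bA+S$.

For each block $i$, fix a non-empty set $\PP_i$ of symmetric positive definite
$n_i\times n_i$ matrices, the available preconditioners. A \emph{call}
specifies a block $i$, a matrix $\Gamma\in\PP_i$ and an input $w\in\K^{n_i}$.
Its \emph{answer} is the unique $(p,v)\in\gra A_i$ such that $p+\Gamma v=w$, so
that $p=J_{\Gamma A_i}w$.

\begin{defi}\label{d:lin}
A \emph{linear splitting of dimension $d$} receives a state $z\in\K^d$ and
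makes a fixed finite sequence of calls. It returns a new state $z^+\in\K^d$ and
an output in $\K^{n_0}$. The inputs of the calls, the new state and the output
are obtained by applying fixed real matrices to $z$ and to the answers already
received. The splitting is \emph{convergent} if, for every instance with
$\dim\K<+\infty$ and every initial state, the states converge and the output
at their limit is the first block of a point of $\bZ$.
\end{defi}

The matrices may depend in any way on $(L_i)$ and on the preconditioners, but
not on the instance. We shall use three known facts. Call a set of pairs
\emph{strict} if $\scal{p-p'}{v-v'}>0$ for any two distinct elements $(p,v)$
and $(p',v')$.

\begin{fact}\label{f:kirsz}
A finite strict set is contained in the graph of a maximally monotone operator
whose graph is strict.
\end{fact}

Indeed, the map $p+v\mapsto p-v$ has a Lipschitz constant less than $1$ on such
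a set, and Kirszbraun's theorem \cite{kirsz} extends it with the same constant.

\begin{fact}[Finsler \cite{finsler}]\label{f:finsler}
Let $H$ and $\Lambda$ be Hermitian matrices such that $\xi^*H\xi>0$ whenever
$\xi\ne0$ and $\xi^*\Lambda\xi=0$. Then $H+c\Lambda$ is positive definite for
some $c\in\R$.
\end{fact}

\begin{fact}[Amitsur, Cohn \cite{amitsur,cohn}]\label{f:cohn}
Let $F$ be a matrix of complex polynomials in noncommuting variables and let
$\rho$ be a nonnegative integer. Suppose that $\rank F(X)\le\rho q$ for every
$q$ and every tuple $X$ of complex $q\times q$ matrices. Then $F=F_1F_2$ for
polynomial matrices $F_1$ and $F_2$ such that $F_1$ has $\rho$ columns.
\end{fact}

This expresses the equality of the inner rank, the rank over the free skew
field, and the largest normalized rank of a matrix evaluation.

\subsection{Critical subspaces}
We say that $\xi$ is \emph{idle} at block $i$ if $\xi_i=0$ and $(S\xi)_i=0$. A
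subspace is idle at $i$ if all its elements are.

\begin{defi}\label{d:crit}
Let $T$ be a subspace of $\R^N$. For each sign, $T$ has property
$(\mathrm C_\pm)$ if there exist an ordering of the blocks and matrices
$\Gamma_i^\pm\in\PP_i$ such that, for every block $i$ and every $\xi\in T$,
\begin{equation}\label{e:crit}
\xi\text{ is idle at all blocks preceding }i
\quad\Rightarrow\quad \xi_i=\pm\Gamma_i^\pm(S\xi)_i.
\end{equation}
The subspace is \emph{critical} if it has both properties. The two orderings
may differ.
\end{defi}

\begin{lem}\label{l:crit}
Let $T$ be a subspace of $\R^N$ and fix a sign.
\begin{enumerate}
\item If $T$ has $(\mathrm C_\pm)$, it contains no nonzero vector with
$\xi_0=0$.
\item Otherwise, $T$ has a subspace $T'\neq\{0\}$ such that, for every block
$i$ at which $T'$ is not idle and every $\Gamma\in\PP_i$, the map
$\xi\mapsto\xi_i\mp\Gamma(S\xi)_i$ is nonzero on $T'$.
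\end{enumerate}
\end{lem}

\begin{proof}
(1): If $\xi_0=0$, then $\scal{\xi_i}{(S\xi)_i}=0$ for every $i$. Hence
\eqref{e:crit} shows, block after block, that $\xi$ is idle everywhere.

(2): Start with $T'=T$. If one of the maps in the statement vanishes on $T'$,
append $i$ to the ordering, set $\Gamma_i^\pm=\Gamma$, and replace $T'$ by
$\{\xi\in T'\mid\xi_i=0\}$, which is idle at $i$. No block is chosen twice. If
this process reached $T'=\{0\}$, then appending the remaining blocks would give
$(\mathrm C_\pm)$. It therefore stops at a subspace with the required property.
\end{proof}

\begin{prop}\label{p:two}
Suppose that $m=1$. Then $T$ is critical if and only if there exist
$\Upsilon\in\PP_0$ and $\Sigma\in\PP_1$ such that $\ker V_{\Upsilon,\Sigma}$
contains either $T$ or its image under $(x,u)\mapsto(x,-u)$.
\end{prop}

\begin{proof}
Let $T$ be critical, let $0\neq\xi\in T$, and let $i$ be the first block of the
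ordering for $(\mathrm C_\pm)$. If $\xi_i=0$, then \eqref{e:crit}, applied to
both blocks, gives $\xi=0$. Hence $\pm\scal{\xi_i}{(S\xi)_i}>0$, and the two
orderings start with different blocks. Thus either $x=\Upsilon L^\top u$ and
$u=\Sigma Lx$ on $T$, or $x=-\Upsilon L^\top u$ and $u=-\Sigma Lx$ on $T$.
Conversely, these equations give \eqref{e:crit} for the first blocks. They also
imply that $x=0\Leftrightarrow u=0$, which gives \eqref{e:crit} for the second
blocks.
\end{proof}

\section{Fixed point iterations in the range of linear operators}
\label{s:range}

Let $W$ be a symmetric positive semidefinite $N\times N$ matrix. We say that
$W$ is \emph{admissible} if, for $\K=\ell^2$, there is a deterministic
algorithm with the following property. In every instance, given
$z\in\ran W\otimes\K$, it stops after finitely many calls and returns a point
$Fz\in\K^N$, in such a way that
\begin{equation}\label{e:adm}
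\Fix(F\circ P)=\bZ\qquad\text{and}\qquad
(\forall z\in\ran W\otimes\K)(\forall\xi\in\bZ)\quad
\|Fz-\xi\|_W\le\|z-\xi\|_W.
\end{equation}
These are the assumptions of \cite[Problem~2.3]{br} for the operator
$F\circ P$. Each call, the decision to stop, and the returned point may be
arbitrary functions of $z$ and of the previous answers.

We begin with a construction. Its last step is a hybrid proximal extragradient
step in the sense of Solodov and Svaiter \cite{ss}; see \cite{aln} for such
steps in a degenerate metric. Property $(\mathrm C_+)$ serves to recover a
solution from its projection, and $(\mathrm C_-)$ serves to place the residual
exactly in the range of $W$.

\begin{prop}\label{p:constr}
Suppose that $T=\ker W$ is critical. There is a map $F$, computed with a fixed
sequence of calls and fixed matrices, such that the following hold in every
instance.
\begin{enumerate}
\item $\Fix(F\circ P)=\bZ$.
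\item $\|Fz-\xi\|_W^2\le\|z-\xi\|_W^2-\|Fz-z\|_W^2$ for all
$z\in\ran W\otimes\K$ and $\xi\in\bZ$.
\item The iterates of $F\circ P$ converge weakly to a point of $\bZ$.
\end{enumerate}
In particular, there is a convergent linear splitting of dimension $\rank W$.
\end{prop}

\begin{proof}
All constants below depend only on $S$, $W$ and $(\Gamma_i^\pm)$. Fix
$z\in\ran W\otimes\K$.

\emph{Step 1: the exact proximal point.} Order the blocks as in
$(\mathrm C_+)$. Let $\Gamma$ be the block diagonal matrix formed by the
$\Gamma_i^+$, and set $|\cdot|=\|\cdot\|_{\Gamma^{-1}}$, $E=\Gamma(S+W)$ and
$R=2J_{\Gamma\bA}-I$. Consider the Peaceman--Rachford map
\[
\Phi w=(I-E)(I+E)^{-1}(Rw+\Gamma Wz)+\Gamma Wz.
\]
Its fixed points are the vectors $\bar w=\bar p+\Gamma\bar v$ such that
\begin{equation}\label{e:prox}
(\bar p,\bar v)\in\gra\bA,\qquad \bar v+S\bar p=W(z-\bar p).
\end{equation}
Given $w$ and $w'$, set $a^k=\Phi^kw-\Phi^kw'$, $b^k=R\Phi^kw-R\Phi^kw'$ and
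$\xi^k=(I+E)^{-1}b^k$. Then
\begin{equation}\label{e:rel}
|b^k_i|\le|a^k_i|,\qquad b^k=(I+E)\xi^k,\qquad a^{k+1}=(I-E)\xi^k,
\end{equation}
and hence $|a^{k+1}|^2=|b^k|^2-4\|\xi^k\|_W^2$.

Suppose that \eqref{e:rel} holds for $k\le m$ and that $|a^{m+1}|=|a^0|$. Then
$\xi^k\in T\otimes\K$ and $E\xi^k=\Gamma S\xi^k$ for $k\le m$. If the first $k$
blocks of $a^k$ vanish, so do those of $b^k$. By \eqref{e:crit}, $\xi^k$ is
then idle at these blocks, and the first $k+1$ blocks of $a^{k+1}$ vanish. By
induction, $a^{m+1}=0$. Thus \eqref{e:rel} forces $|a^{m+1}|<|a^0|$ whenever
$a^0\ne0$. The relations \eqref{e:rel} are closed and homogeneous, and they
involve a bounded number of elements of $\K$. By compactness, they imply
$|a^{m+1}|\le\theta|a^0|$ for a constant $\theta<1$. Therefore $\Phi^{m+1}$ is
a strict contraction and \eqref{e:prox} has a unique solution. Set
$\varrho=\|z-P\bar p\|$.

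\emph{Step 2: an approximation.} By \eqref{e:crit}, there are linear maps $f_i$
such that
\[
(\forall\xi\in\R^N)\qquad
\xi_i-\Gamma_i^+(S\xi)_i=f_i\big(P\xi,(\xi_l,-(S\xi)_l)_{l\text{ before }i}\big).
\]
Call the blocks in order, with inputs
$w_i=f_i(z,(p_l,v_l)_{l\text{ before }i})$. Since $P\bar p=z+O(\varrho)$ and
$\bar v=-S\bar p+O(\varrho)$, induction on the blocks gives
$w=\bar w+O(\varrho)$. Apply $\Phi^{k(m+1)}$ to $w$ and call every block at the
result. We obtain $(p,v)\in\gra\bA$ such that
\begin{equation}\label{e:close}
(p,v)=(\bar p,\bar v)+O(\theta^k\varrho).
\end{equation}

\emph{Step 3: correction of the residual.} Write $e=v+Sp$, and now order the
blocks as in $(\mathrm C_-)$. Let $T_j$ consist of the elements of $T$ that are
idle at the first $j$ blocks, so that $T_0=T$ and $T_{m+1}=\{0\}$. We have
\begin{equation}\label{e:taue}
\tau^\top e=\sum_i\big(\tau_i^\top v_i-(S\tau)_i^\top p_i\big).
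\end{equation}
Suppose that $\tau^\top e=0$ for all $\tau\in T_{j+1}$, and let $i$ be the
$(j+1)$-th block. For $\tau\in T_j$, the $i$-th term of \eqref{e:taue} equals
$-(S\tau)_i^\top(p_i+\Gamma_i^-v_i)$. Moreover, $T_{j+1}$ is the kernel of
$\tau\mapsto(S\tau)_i$ on $T_j$. Hence there is a vector $\delta$, given by a
fixed matrix applied to $(I-P)e$, such that $(S\tau)_i^\top\delta=\tau^\top e$
on $T_j$. Replace $(p_i,v_i)$ by the answer to the call with preconditioner
$\Gamma_i^-$ and input $p_i+\Gamma_i^-v_i+\delta$. Now $\tau^\top e=0$ on
$T_j$. Since $\delta=O(\theta^k\varrho)$ by \eqref{e:prox} and \eqref{e:close},
the estimate \eqref{e:close} is preserved. After doing this for $j=m,\dots,0$,
we have $e=Wy$ with $y\in\ran W\otimes\K$.

\emph{Step 4: the update.} Both $y$ and $z-Pp$ equal
$z-P\bar p+O(\theta^k\varrho)$. We can therefore fix $k$ so that
\begin{equation}\label{e:hpe}
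\scal{z-p}{y}_W\ge\tfrac12\|y\|_W^2\qquad\text{and}\qquad\varrho\le2\|y\|.
\end{equation}
Define $Fz=z-\frac12y+(I-P)p$.

If $\xi=FP\xi$ and $z=P\xi$, then $y=0$, so $\varrho=0$ and
$\xi=p=\bar p\in\bZ$. Conversely, if $\xi\in\bZ$ and $z=P\xi$, then
$\bar p=\xi$ by uniqueness, so $\varrho=0$ and $Fz=\xi$. This proves (1) and
shows that $P$ is injective on $\bZ$. For $\xi\in\bZ$, monotonicity gives
$\scal{p-\xi}{y}_W\ge0$. Hence $\scal{z-\xi}{y}_W\ge\frac12\|y\|_W^2$, which is
(2).

Finally, let $z_{n+1}=PFz_n$. By (2), this sequence is Fej\'er monotone with
respect to $P\bZ$, and $y_n\to0$. Hence $e_n\to0$ and $z_n-Pp_n\to0$. The
sequence $(p_n)$ is bounded because $z\mapsto p$ is Lipschitz, and its weak
cluster points lie in $\bZ$ because $e_n\in(\bA+S)p_n$. By
\cite[Theorem~5.5]{bc}, $(z_n)$ converges weakly. As $P$ is injective on $\bZ$,
the sequence $(p_n)$ converges weakly to a point of $\bZ$. Since
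$Fz_n-p_n\to0$, (3) follows.
\end{proof}

The converse uses a resisting oracle that introduces new orthogonal directions,
a device that goes back to Nemirovsky and Yudin \cite{ny}.

\begin{teo}\label{t:metric}
In the context of Problem~\ref{prob}, a symmetric positive semidefinite matrix
$W$ is admissible if and only if $\ker W$ is critical.
\end{teo}

\begin{proof}
Sufficiency is Proposition~\ref{p:constr}. Suppose that $W$ is admissible. We
may assume that the algorithm calls every block at least once. Say that
$\xi\in\K^N$ is \emph{compatible} with an answer $(p,v)$ of block $i$ if
\begin{equation}\label{e:compat}
\scal{p-\xi_i}{v+(S\xi)_i}\ge0.
\end{equation}
If the answers of each block form a monotone set and $\xi$ is compatible with
all of them, then taking maximal extensions gives an instance that produces
these answers and satisfies $\xi\in\bZ$.

\emph{An answering strategy.} Let $X$ be a subspace of $\R^N$. Suppose that
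$\xi\mapsto\xi_i-\Gamma(S\xi)_i$ is nonzero on $X$ whenever $X$ is not idle at
$i$ and $\Gamma\in\PP_i$. At the blocks where $X$ is idle, answer with $A_i=I$.
At the other blocks, keep the sets of answers strict, and keep a candidate
$\xi\in X\otimes\K$, initially $0$, for which \eqref{e:compat} is strict.

To do so, let the $j$-th call be $(i,\Gamma,w)$. Move $\xi$ by less than
$2^{-j}$, preserving the strict inequalities, so that
$\xi_i-\Gamma(S\xi)_i\ne w$. Apply Fact~\ref{f:kirsz} to the previous answers
of block $i$ together with $(\xi_i,-(S\xi)_i)$, and answer with the resulting
operator. This preserves both requirements. The algorithm must stop. Otherwise
the limit of the candidates would be compatible with all the answers, and the
algorithm would run forever on an instance.

\emph{Property $(\mathrm C_+)$.} If it fails, use the strategy with the
subspace $X=T'$ of Lemma~\ref{l:crit} and with $z=0$. Every $\xi\in T'\otimes\K$
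near the final candidate solves an instance that produces the same answers.
Since $P\xi=0$, \eqref{e:adm} gives $\xi=F0$ for all these $\xi$, which is
absurd. Thus $(\mathrm C_+)$ holds, and $W\ne0$ by Lemma~\ref{l:crit}(1).

\emph{Property $(\mathrm C_-)$.} Suppose that it fails, and let $T'$ be given
by Lemma~\ref{l:crit}. Use the strategy with $X=\R^N$ and with
$z\in\ran W\otimes\K$ such that $\|z\|>1$, with the following modification.
Whenever it produces a new answer $(p,v)$ in a block $i$ at which $T'$ is not
idle, give instead
\[
(p-\Gamma a\otimes h,\ v+a\otimes h).
\]
Here $h$ is a unit vector orthogonal to the coordinates of $(p,v)$ and of all
earlier answers. The vector $a\in\R^{n_i}$ is small enough to preserve the
strict inequalities, and it is chosen so that
$\tau\mapsto a^\top(\tau_i+\Gamma(S\tau)_i)$ is nonzero on $T'$.

Let $\mathcal S$ be the finite set of pairs $(p,v)\in\K^N\times\K^N$ obtained
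by selecting one answer in each block. We claim that
\begin{equation}\label{e:noconv}
\operatorname{conv}\{v+Sp\mid(p,v)\in\mathcal S\}\cap(\ran W\otimes\K)
=\varnothing.
\end{equation}
Take a convex combination $e$. Among the answers in blocks at which $T'$ is not
idle, consider the most recently created one that has a positive weight
$\alpha$ in $e$. By \eqref{e:taue}, its vectors $a$ and $h$ satisfy
$\scal{\tau^\top e}{h}=\alpha\,a^\top(\tau_i+\Gamma(S\tau)_i)$ for all
$\tau\in T'$. This is nonzero for some $\tau\in T'\subset\ker W$, which proves
\eqref{e:noconv}.

Set $c=W(z-Fz)$. By Fact~\ref{f:kirsz}, the answers are produced by an instance
whose only solution is the final candidate, and the latter has norm at most
$1$. If $c=0$, then $PFz=z$, so $Fz$ is a fixed point of $F\circ P$ with
$\|Fz\|>1$. This contradicts \eqref{e:adm}, and hence $c\ne0$.

Consider the polyhedron
\[
\Omega=\{\xi\in\K^N\mid(\forall(p,v)\in\mathcal S)\ \
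\scal{p-\xi}{v+Sp}\ge0\}.
\]
Since $S$ is skew, these inequalities are the sums of \eqref{e:compat} over the
blocks. In particular, $\Omega$ contains the final candidate. Let
$\xi\in\Omega$, and let $\beta_i$ be the least value of the left side of
\eqref{e:compat} in block $i$, so that $\sum_i\beta_i\ge0$. Choose
$x\in\R^{n_0}$ with $L_ix\neq0$ for all $i\ge1$, and set $\eta_0=x$ and
$\eta_i=-\beta_iL_ix/\|L_ix\|^2$. Then $\scal{\eta_i}{(S\eta)_i}\le\beta_i$ for
$0\le i\le m$. Let $h$ be a unit vector orthogonal to the coordinates of $\xi$,
of $c$ and of all the answers. The point $\xi+\eta\otimes h$ is compatible with
every answer, so \eqref{e:adm} yields
\[
2\scal{c}{\xi}=2\scal{c}{\xi+\eta\otimes h}\le\|z\|_W^2-\|Fz\|_W^2.
\]
Thus $\scal{c}{\cdot}$ is bounded above on $\Omega$. By Farkas' lemma, $c$ is a
nonnegative combination of the vectors $v+Sp$ with $(p,v)\in\mathcal S$. Since
$0\ne c\in\ran W\otimes\K$, this contradicts \eqref{e:noconv}.
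\end{proof}

\begin{rem}
\begin{enumerate}
\item For $m=1$, Proposition~\ref{p:two} shows that the least rank of an
admissible matrix is the minimum of $\rank V_{\Upsilon,\Sigma}$ over
$\PP_0\times\PP_1$. Mixing several preconditioners, even adaptively, saves no
more than the best single pair.
\item For a sum of at least three operators, no relation between the step-sizes
is needed. Let $m\ge2$, $L_i=1$, $\PP_0=\{\gamma\}$ and $\PP_i=\{\sigma_i\}$.
The line spanned by $(1,\sigma_1,\gamma^{-1}-\sigma_1,0,\dots,0)$ is critical:
put block $0$ first for $(\mathrm C_+)$ and block $1$ first for
$(\mathrm C_-)$. By Lemma~\ref{l:crit}(1), the least admissible rank is $m$.
\item Proposition~\ref{p:constr} uses linear solves and many calls. Its purpose
is to show that the lower bounds are sharp, and we make no claim about its
efficiency.
\end{enumerate}
\end{rem}

\section{Primal-dual splittings without a metric}\label{s:linear}

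In this section $m=1$, $\PP_0=\{\Upsilon\}$ and $\PP_1=\{\Sigma\}$, with no
restriction on $\|\sqrt\Sigma L\sqrt\Upsilon\|$. We fix a convergent linear
splitting of dimension $d$ and prove that $d\ge\rank V$. After a change of
variables that replaces $L$ by $\sqrt\Sigma L\sqrt\Upsilon$, we may assume that
$\Upsilon$ and $\Sigma$ are identity matrices. Set
\[
r=\rank L\ge1,\qquad\kappa=\dim\ker V,\qquad
\Lambda=\begin{pmatrix}0&L^\top\\L&0\end{pmatrix},\qquad\pi(x,u)=x.
\]

\subsection{Reduction to matrix polynomials}
We take $\K=\C^q$, regarded as a real Hilbert space. From now on,
$\scal{\cdot}{\cdot}$ is the complex inner product, linear in its second
argument, and elements of $\K^n$ are viewed as $n\times q$ matrices. For
$\xi\in\K^N$, write $t=t(\xi)=\xi-S\xi$ and $s=s(\xi)=\xi+S\xi$. Then
$\|t\|=\|s\|\ge\|\xi\|$ and
\begin{equation}\label{e:bal}
\scal{s_i(\xi')}{s_i(\xi)}-\scal{t_i(\xi')}{t_i(\xi)}
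=2(-1)^i\scal{\xi'}{\Lambda\xi}\qquad(i=0,1).
\end{equation}

A \emph{point of level $q$} is a complex linear map
$\Delta=\Delta_0\oplus\Delta_1$ on $\K^{n_0}\oplus\K^{n_1}$. Each $\Delta_i$ is
an $n_i\times n_i$ array of $q\times q$ matrices. A \emph{polynomial} means a
matrix of complex polynomials in these noncommuting entries. If
$\|\Delta\|\le1$ and $b\in\K^N$, then $w\mapsto\Delta w+b$ is the reflected
resolvent $2J_{\bA}-I$ of a maximally monotone operator $\bA=A_0\times A_1$.
The zeros of $\bA+S$ are the solutions of $M\xi=b$, where
\[
M\xi=M(\Delta)\xi=s(\xi)-\Delta t(\xi).
\]
Note that $\|M\xi\|\ge(1-\|\Delta\|)\|\xi\|$ when $\|\Delta\|\le1$.

\begin{lem}\label{l:poly}
After replacing $d$ by a smaller integer if necessary, there are polynomials
$Q,G,C,D$, with $Q$ of size $d\times d$, with the following property. Whenever
$\|\Delta\|<1$, the matrix $Q(\Delta)$ is invertible, the spectral radius of
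$I-Q(\Delta)$ is at most $1$, and
\begin{equation}\label{e:real}
\pi M^{-1}=CQ^{-1}G+D.
\end{equation}
\end{lem}

\begin{proof}
On the instances above, the splitting reads $z^+=z-Qz+Gb$ with output $Cz+Db$,
for some polynomials $Q,G,C,D$. Let $\|\Delta\|<1$. Taking $b=0$, we see that
the powers of $I-Q$ converge and that $C$ vanishes on $\ker Q$. The holomorphic
functions $\Delta\mapsto\tr(I-Q(\Delta))^k$ are bounded by $dq$ and converge
pointwise to $\dim\ker Q(\Delta)$. By Montel's theorem this limit is
continuous, hence constant on the open unit ball. Its value at $\Delta=0$ shows
that $\rank Q(\Delta)=\rho q$, with an integer $\rho\le d$ independent of $q$.

The matrix obtained by stacking $Q$ and $C$ has the same rank on the ball, and
so has rank at most $\rho q$ everywhere. By Fact~\ref{f:cohn}, $Q=Q_1Q_2$ and
$C=C_1Q_2$, where $Q_2$ has $\rho$ rows. On the ball, $Q$ has $\rho q$ nonzero
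eigenvalues, since its zero eigenvalue is semisimple. These are all the
eigenvalues of $Q_2Q_1$. For every $b$, convergence provides a state $z$ with
$Qz=Gb$ and $Cz+Db=\pi M^{-1}b$. Since $(Q_2Q_1)Q_2z=Q_2Gb$, the polynomials
$Q_2Q_1$, $Q_2G$, $C_1$ and $D$ have the required properties.
\end{proof}

We keep these polynomials and let $\nu\ge1$ be a bound on the degree of $Q$. A
point $\Delta$ is \emph{regular} if
\begin{equation}\label{e:reg}
\ker Q\cap\ker C=\{0\},\qquad\ker Q^*\cap\ker G^*=\{0\},\qquad
\ker M\cap\ker\pi=\{0\}.
\end{equation}
Regularity is an open condition, holds at $\Delta=0$, and is preserved by
direct sums. A \emph{regular pair} $(\Delta,\xi)$ consists of a regular point
with $\|\Delta\|\le1$ and a vector $\xi\in\ker M$. For such a pair,
$\|t_i\|=\|s_i\|$ and $\Delta_i^*s_i=t_i$ for $i=0,1$. If moreover
$\Lambda\xi\ne0$, then $t_0\neq0$ and $t_1\neq0$.

A regular pair is \emph{simple} if $\Lambda\xi\ne0$ and
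$\|\Delta_iw\|<\|w\|$ for all $w\notin\C t_i$, $i=0,1$. In that case
$\ker M=\C\xi$. Indeed, any element of $\ker M$ has $t$-blocks $c_it_i$ and
$s$-blocks $c_is_i$ for some scalars $c_i$, and this forces
$(c_0-c_1)\Lambda\xi=0$. A regular pair with $\Lambda\xi\ne0$ becomes simple if
each $\Delta_i$ is multiplied by $1-\eps$ on $t_i^\perp$, with $\eps>0$ small.
We call this operation \emph{shrinking}.

\begin{lem}\label{l:kernel}
Let $\Delta$ be regular with $\|\Delta\|\le1$. Then $\dim\ker Q=\dim\ker M$.
For every $\xi\in\ker M$, there are unique vectors $z$ and $\ell$ such that
\begin{equation}\label{e:zl}
Qz=0,\qquad Cz=\pi\xi,\qquad Q^*\ell=0,\qquad G^*\ell=s(\xi).
\end{equation}
If $(\Delta,\xi)$ is simple, then $\scal{\ell}{z}$ is real and
$\scal{\ell}{z}\ge\|\xi\|^2/\nu$.
\end{lem}

\begin{proof}
A subscript $\eps$ denotes evaluation at $(1-\eps)\Delta$. For any
$\xi\in\K^N$ and small $\eps>0$, set $z_\eps=Q_\eps^{-1}G_\eps M_\eps\xi$. By
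\eqref{e:real},
\begin{equation}\label{e:zeps}
Q_\eps z_\eps=G_\eps M_\eps\xi,\qquad C_\eps z_\eps=\pi\xi-D_\eps M_\eps\xi.
\end{equation}
The first condition in \eqref{e:reg} implies that $z_\eps$ converges as
$\eps\downarrow0$. Hence $\ran GM\subset\ran Q$. For $\xi\in\ker M$, the limit
is the vector $z$ of \eqref{e:zl}. The map $\xi\mapsto z$ is injective by the
third condition.

To see that it is onto $\ker Q$, let $Qz=0$. By the second condition, there are
vectors $z'_\eps$ and $b_\eps$ of norm $O(\eps)$ such that
$Q_\eps(z+z'_\eps)=G_\eps b_\eps$. The vectors $M_\eps^{-1}b_\eps$ are bounded.
Any cluster point $\xi$ lies in $\ker M$ and satisfies $Cz=\pi\xi$ by
\eqref{e:real}. Thus $\dim\ker Q=\dim\ker M$. Next, $G^*$ maps $\ker Q^*$
injectively into $\ker M^*=s(\ker M)$, and hence onto it. This gives $\ell$.

Now let the pair be simple. The adjugate of $Q$ is a nonzero multiple of
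$z\ell^*$. Since $M_\eps\xi=\eps s$, \eqref{e:zeps} gives
$\scal{\ell}{Q'z}=\|s\|^2$, where $Q'$ is the derivative of $Q_\eps$ at $0$.
For complex $\eps$ and $\mu$ near $0$, it follows that
\[
\det(Q_\eps+\mu I)=c\big(\eps\|s\|^2+\mu\scal{\ell}{z}\big)
+O(|\eps|^2+|\mu|^2),\qquad c\ne0.
\]
Therefore $1+\mu$ is an eigenvalue of $I-Q(\delta\Delta)$ for some
$\delta=1+\mu\scal{\ell}{z}/\|s\|^2+O(|\mu|^2)$.

The polynomial $\delta\mapsto\tr(I-Q(\delta\Delta))^k$ has degree at most
$\nu k$ and is bounded by $dq$ on the unit disc. By the maximum principle, it
is bounded by $dq|\delta|^{\nu k}$ outside the disc. Letting $k\to+\infty$, we
obtain $|1+\mu|\le\max\{1,|\delta|^\nu\}$. Let $\mu\to0$ along the ray of
argument $\phi$, where $|\phi|<\pi/2$. This gives
\[
\|s\|^2\cos\phi\le\nu\operatorname{Re}\big(e^{\mathrm i\phi}\scal{\ell}{z}\big).
\]
Letting $\phi\to\pm\pi/2$ shows that $\scal{\ell}{z}$ is real, and $\phi=0$
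gives the bound.
\end{proof}

\begin{lem}\label{l:dense}
Suppose that $d<N$. At every level, the vectors that belong to a simple pair
are dense in the cone $\{\xi\mid\scal{\xi}{\Lambda\xi}=0\}$.
\end{lem}

\begin{proof}
We first work at level $1$, in orthonormal bases that diagonalize $L$. Up to a
constant factor, $f=\det M$ equals $\det(U-\Delta)$, where
$U=(I+S)(I-S)^{-1}$ is orthogonal. All the entries of $\Delta_0$ and $\Delta_1$
occur in $f$, and $f$ has degree one in each row and in each column. A
nontrivial factorization would therefore have the form
$f_0(\Delta_0)f_1(\Delta_1)$. However, for diagonal $\Delta$, a singular value
$\sigma>0$ of $L$ contributes the factor
\[
(1-\delta_0)(1-\delta_1)+\sigma^2(1+\delta_0)(1+\delta_1),
\]
which does not split. Hence $f$ is irreducible.

Choose a diagonal unitary point with $(\delta_0,\delta_1)=(1,-1)$ in one such
factor and with all the other factors nonzero. Near this point, the unitary
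zeros of $f$ form a real-analytic hypersurface $\mathcal Y$ of
$\mathrm U(n_0)\times\mathrm U(n_1)$. On $\mathcal Y$ we have $\ker M=\C\xi$
with $L\pi\xi\ne0$, and $\delta\mapsto f(\delta\Delta)$ has a simple zero at
$1$. The complexification of $\mathcal Y$ is an open piece of $\{f=0\}$, so
every scalar polynomial vanishing on $\mathcal Y$ is divisible by $f$. For
$\Delta\in\mathcal Y$,
\begin{equation}\label{e:pole}
\pi M(\delta\Delta)^{-1}s(\xi)=\frac{\pi\xi}{1-\delta}.
\end{equation}
By \eqref{e:real}, $\det Q$ vanishes on $\mathcal Y$, and hence $\det Q=fg$ for
a polynomial $g$.

Suppose that $f$ divides $g$. Let $\Delta_0=I$, and let $\Delta_1$ equal $-I$
on $\ran L$ and $I$ on $\ker L^\top$. At this point $\dim\ker M=N-r$. Thus
$\det Q(\delta\Delta)$ has a zero of order at least $2(N-r)\ge N$ at
$\delta=1$. Near this zero, its argument on the open unit disc varies by at
least $N$ half-turns. On the other hand, the $d$ eigenvalues of
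$Q(\delta\Delta)$ have positive real parts on the disc, so this argument varies
by at most $d$ half-turns. This contradicts $d<N$.

Consequently $g(\Delta)\ne0$ for some $\Delta\in\mathcal Y$. There,
$\det Q(\delta\Delta)$ has a simple zero at $1$, and the residue of
$Q(\delta\Delta)^{-1}$ is a multiple of $z\ell^*$, where $z$ and $\ell$ span
$\ker Q$ and $\ker Q^*$. By \eqref{e:real} and \eqref{e:pole}, $Cz\ne0$ and
$G^*\ell\ne0$. We have found a regular pair with $\Delta$ unitary and
$\Lambda\xi\neq0$.

At level $q$, the set $\{\xi\mid\scal{\xi}{\Lambda\xi}=0,\ \Lambda\xi\ne0\}$ is
dense in the cone. It is a connected real-analytic manifold, being a product of
a half-line, two spheres of dimension $2rq-1$ and a vector space. By
\eqref{e:bal}, the pairs $(\Delta,\xi)$ with $\xi$ in this set, $\Delta$
unitary and $M\xi=0$ form a bundle over it, with connected fibre
$\mathrm U(n_0q-1)\times\mathrm U(n_1q-1)$. Regularity is the non-vanishing of
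a real-analytic function on this bundle. It holds at the direct sum of $q$
copies of the pair found above, and hence on a dense subset. Shrinking
completes the proof.
\end{proof}

\subsection{The hidden metric}
We now show that $\scal{\ell}{z}$ is given by a single Hermitian matrix, and
that this identity persists at points that are neither regular nor
contractive. We do so by prescribing $\Delta$ on finitely many independent
vectors. This device is borrowed from Bergman's proof of the noncommutative
Nullstellensatz in \cite{hm}; see \cite{hkv} for related results on singular
loci.

\begin{prop}\label{p:hidden}
Suppose that $d<N$. There is a positive definite Hermitian $N\times N$ matrix
$H$ with the following property. Let $\Delta$ be any point of level $1$, and
let $\U$ and $\U'$ be subspaces of $\C^N$ such that
\begin{equation}\label{e:UU}
\Delta t(\xi)=s(\xi)\quad(\xi\in\U),\qquad
\Delta^*s(\xi')=t(\xi')\quad(\xi'\in\U').
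\end{equation}
Then $d\ge\dim\U+\dim\U'-\rank H|_{\U'\times\U}$, where $H|_{\U'\times\U}$ is
the form $(\xi',\xi)\mapsto\scal{\xi'}{H\xi}$.
\end{prop}

\begin{proof}
\emph{Step 1: records.} Fix a way of computing $Qz$ and $Cz$ from $z$ through
finitely many \emph{multiplications} $y_j=\Delta_{i(j)}w_j$. Each input $w_j$
is a fixed complex matrix applied to $z$ and the earlier $y_l$, and so are the
two results. The \emph{record} of a regular pair is the matrix
$\gamma=(\xi,z,y_1,y_2,\dots)$ with $q$ columns, where $z$ is given by
\eqref{e:zl}. We add two \emph{formal} multiplications, with inputs $t_i(\xi)$
and results $s_i(\xi)$. Let $\RR$ be the span of the columns of all records at
all levels.

In the same way, compute $Q^*\ell$ and $G^*\ell$ through multiplications
$y'_j=\Delta^*_{i'(j)}w'_j$, and add formal ones with inputs $s_i(\xi)$ and
results $t_i(\xi)$. This defines the \emph{adjoint record}
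$\gamma'=(\xi,\ell,y_1',y_2',\dots)$ and a space $\RR'$.

A matrix with columns in $\RR$ is \emph{consistent} with a point $\Delta$ if
$y_j=\Delta_{i(j)}w_j$ for all multiplications, including the formal ones. It
then satisfies $Q(\Delta)z=0$ and $C(\Delta)z=\pi\xi$, because these equations
are linear in the record and so hold on $\RR$. Consistency for $\RR'$ is
defined likewise and implies the other two equations of \eqref{e:zl}.

Since $\Lambda$ is indefinite, there is a positive definite matrix $Y$ with
$\tr(\Lambda Y)=0$. By Lemma~\ref{l:dense}, some regular pair therefore has a
vector $\xi$ of rank $N$. Take the direct sum of this pair with finitely many
others, and shrink it. As records depend continuously on the pair, we obtain a
simple pair, the \emph{base}, for which $\xi$ has rank $N$ and the columns of
$\gamma$ and $\gamma'$ span $\RR$ and $\RR'$.

In each block, choose \emph{basic} multiplications, including the formal one,
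whose inputs at the base form a basis of the span of all inputs of that block.
A linear relation between inputs at the base also holds between the results.
It then holds identically on $\RR$, since $\gamma$ spans $\RR$. Consistency
thus has to be checked only on the basic multiplications. We make the same
choice for $\RR'$.

\emph{Step 2: the size of $\RR$ and $\RR'$.} Let $k$ be the sum of the numbers
$n_{i(j)}$ over the basic multiplications that are not formal. We claim that
\begin{equation}\label{e:dimR}
\dim\RR\ge N+k.
\end{equation}
Take such a multiplication $j$, in block $i$, and a small vector
$a\in\C^{n_i}$. Let $\lambda$ be a linear functional that equals $1$ at $w_j$
and vanishes at the other basic inputs of the block. Replace $\C^q$ by
$\C^q\oplus\C$, replace $\Delta_i$ by
$w\oplus\omega\mapsto\Delta_iw\oplus\lambda(w)a$, and extend the other block by
zero. The new point is a contraction because the base is simple and
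$\lambda(t_i)=0$. It is regular because it is close to $\Delta\oplus0$.

By uniqueness in \eqref{e:zl}, its record for $\xi\oplus0$ consists of $\gamma$
and one more column. In that column $\xi=0$, $y_j=a$, and the results of the
other basic multiplications vanish. Such columns span a space of dimension at
least $k$, and the $\xi$-component maps $\RR$ onto $\C^N$. This proves
\eqref{e:dimR}. Modifying $\Delta_i^*$ in the same way gives the corresponding
bound for $\RR'$.

\emph{Step 3: formal multiplications.} We claim that, on $\RR$, each formal
multiplication is a linear combination of non-formal ones. It is enough to show
that, at the base, $t_i$ lies in the span of the non-formal inputs of block
$i$. Suppose that it does not, and let $\Pi$ be the orthogonal projection onto
that span. Then $\|\Delta_i\Pi\|<1$. Replace $\Delta_i$ by the strict
contraction $(1-\eps)\Delta_i+\eps\Delta_i\Pi$. For small $\eps$, the new point
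is regular and still satisfies $Qz=0$, where $z\neq0$. An element of its
$\ker M$ has vanishing $t_i$ and $s_i$, so it lies in the former kernel $\C\xi$
and must be zero. This contradicts Lemma~\ref{l:kernel}.

\emph{Step 4: construction of $H$.} Choose coordinates on $\RR$ and $\RR'$
whose first $N$ entries are the $\xi$-component. Let $\tilde\gamma$ and
$\tilde\gamma'$ be matrices of the same level with columns in $\RR$ and $\RR'$,
and set $Y=\tilde\gamma(\tilde\gamma')^*$. There is a complex linear functional
$\psi$ such that $\scal{\tilde\ell}{\tilde z}=\psi(Y)$. The equations
\begin{equation}\label{e:gram}
\scal{\tilde w'_j}{\tilde y_l}=\scal{\tilde y'_j}{\tilde w_l}
\qquad(j\text{ and }l\text{ in the same block})
\end{equation}
are also complex linear in $Y$, and they define a subspace $\mathcal G$. They
hold whenever both matrices are consistent with one point.

We claim that $\psi(Y_1)=0$ for every $Y_1\in\mathcal G$ whose upper left
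$N\times N$ block is zero. Let $\eps\in\C$ be small. Since $\xi$ and $\gamma'$
have full row rank at the base, there are matrices $\tilde\gamma$ and
$\tilde\gamma'$ close to $\gamma$ and $\gamma'$, with the same first $N$ rows
$\xi$, such that
\[
\tilde\gamma(\tilde\gamma')^*=\gamma(\gamma')^*+\eps Y_1.
\]
To find them, first adjust the remaining rows of $\gamma'$ and then those of
$\gamma$.

In block $i$, let $X$ and $X'$ be the injective matrices whose columns are the
new basic inputs. Let $E$ and $E'$ have the corresponding columns
$\tilde y_l-\Delta_i\tilde w_l$ and $\tilde y'_j-\Delta_i^*\tilde w'_j$. By
\eqref{e:gram}, $(X')^*E=(E')^*X$. With $\dagger$ denoting the Moore--Penrose
inverse, set
\[
\tilde\Delta_i=\Delta_i+EX^\dagger+\big(E'(X')^\dagger\big)^*(I-XX^\dagger).
\]
Then $(\tilde\Delta_i-\Delta_i)X=E$ and $(\tilde\Delta_i-\Delta_i)^*X'=E'$.
Hence $\tilde\gamma$ and $\tilde\gamma'$ are consistent with $\tilde\Delta$,
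which is close to $\Delta$. In particular, $\tilde\Delta_it_i=s_i$ and
$\tilde\Delta_i^*s_i=t_i$. So $1$ is a singular value of $\tilde\Delta_i$, and
the others are less than $1$ by continuity. Therefore $(\tilde\Delta,\xi)$ is a
simple pair with records $\tilde\gamma$ and $\tilde\gamma'$. By
Lemma~\ref{l:kernel}, the number $\psi(\gamma(\gamma')^*)+\eps\psi(Y_1)$ is
real for all small complex $\eps$. This proves the claim.

On $\mathcal G$, the functional $\psi$ thus depends only on the upper left
block. Hence there is an $N\times N$ matrix $H$ such that
\begin{equation}\label{e:H}
\scal{\ell}{z}=\scal{\xi'}{H\xi}
\end{equation}
whenever $(\xi,z,\dots)$ and $(\xi',\ell,\dots)$ have columns in $\RR$ and
$\RR'$ and are consistent with a common point.

\emph{Step 5: positivity.} Apply \eqref{e:H} and Lemmas~\ref{l:kernel}
and~\ref{l:dense} at level $N$. We find that $\tr(HY)$ is real and at least
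$\tr(Y)/\nu$ for every positive semidefinite $Y$ with $\tr(\Lambda Y)=0$. One
such $Y$ is positive definite, so these matrices span the real hyperplane
$\tr(\Lambda Y)=0$ of Hermitian matrices. Hence $H-H^*$ is a multiple of
$\Lambda$. By Fact~\ref{f:finsler}, adding a suitable complex multiple of
$\Lambda$ makes $H$ Hermitian and positive definite. This does not affect
\eqref{e:H}, because consistency of the formal multiplications and
\eqref{e:bal} give $\scal{\xi'}{\Lambda\xi}=0$.

\emph{Step 6: counting dimensions.} Let $\Delta$, $\U$ and $\U'$ satisfy
\eqref{e:UU}. Let $\mathcal N$ be the space of elements of $\RR$ that are
consistent with $\Delta$ and have $\xi\in\U$. It is defined by at most
$N-\dim\U+k$ linear equations, so $\dim\mathcal N\ge\dim\U$ by \eqref{e:dimR}.
If an element of $\mathcal N$ has $z=0$, then all its non-formal
multiplications vanish, and $\xi=0$ by Step 3. The $z$-components of
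$\mathcal N$ therefore form a subspace of $\C^d$ of dimension at least
$\dim\U$.

In the same way, $\RR'$ gives a subspace of vectors $\ell\in\C^d$ of dimension
at least $\dim\U'$. Here $\ell=0$ implies $\xi'=0$ because $G^*\ell=s(\xi')$.
The inner product of $\C^d$, restricted to these two subspaces, has rank at
least $\dim\U+\dim\U'-d$. By \eqref{e:H}, its rank is at most
$\rank H|_{\U'\times\U}$.
\end{proof}

It remains to choose the point $\Delta$. This is where the kernel of $V$
enters.

\begin{lem}\label{l:point}
For every positive definite Hermitian $N\times N$ matrix $H$, there are
$\Delta$, $\U$ and $\U'$ satisfying \eqref{e:UU} such that
$\dim\U=\dim\U'=N-r$ and $\rank H|_{\U'\times\U}\le N-2r+\kappa$.
\end{lem}

\begin{proof}
Choose a basis of $\C^N$ that is orthogonal for both $H$ and $\Lambda$, and
that consists of a basis of $\ker\Lambda=\ker L\times\ker L^\top$ and of
vectors $e_1,\dots,e_{2r}$. Let $E$ be the span of the $e_j$, and let
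$E_{\mathsf I}$ be the span of those with $j\in\mathsf I$. The maps
\[
\alpha(\xi)=Lt_0(\xi)=L(x-L^\top u),\qquad
\beta(\xi)=L^\top s_1(\xi)=L^\top(u-Lx)
\]
vanish on $\ker\Lambda$ and have rank $r$. Their common kernel is
$\ker\Lambda\oplus\ker V$, so $(\alpha,\beta)$ has rank $2r-\kappa$ on $E$. In
the basis $(e_j)$, choose a nonzero minor formed from $r$ rows of $\alpha$ and
$r-\kappa$ rows of $\beta$. Its Laplace expansion provides disjoint sets
$\mathsf I$ and $\mathsf I'$, of sizes $r$ and $r-\kappa$, such that $\alpha$
is injective on $E_{\mathsf I}$ and $\beta$ is injective on $E_{\mathsf I'}$.

Let $X$ range over the $r$-dimensional subspaces of the span of
$(e_j)_{j\notin\mathsf I'}$. Its $\Lambda$-orthogonal complement $X'$ in $E$
ranges over all $r$-dimensional subspaces of $E$ containing $E_{\mathsf I'}$.
The injectivity of $\alpha$ on $X$ holds for some $X$, and hence on a dense
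open set. The same is true of the injectivity of $\beta$ on $X'$. Choose $X$
with both properties, and set $\U=X\oplus\ker\Lambda$ and
$\U'=X'\oplus\ker\Lambda$. Since $E_{\mathsf I'}\subset\U'$ is $H$-orthogonal
to $\U$, we have $\rank H|_{\U'\times\U}\le(N-r)-(r-\kappa)$.

The map $t_0$ sends $\U$ onto $\C^{n_0}$. Its kernel in $\U$ is
$\{0\}\times\ker L^\top$, where $s_0$ vanishes. Hence there is a matrix
$\Delta_0$ such that $\Delta_0t_0=s_0$ on $\U$. As $\U$ and $\U'$ are
$\Lambda$-orthogonal, \eqref{e:bal} gives $\Delta_0^*s_0=t_0$ on $\U'$.
Similarly, $s_1$ sends $\U'$ onto $\C^{n_1}$ with kernel $\ker L\times\{0\}$,
where $t_1$ vanishes. This defines $\Delta_1$ by $\Delta_1^*s_1=t_1$ on $\U'$,
and \eqref{e:bal} gives $\Delta_1t_1=s_1$ on $\U$.
\end{proof}

We can now prove the main result.

\begin{teo}\label{t:main}
In the context of Problem~\ref{prob} with $m=1$, let $\Upsilon$ and $\Sigma$ be
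symmetric positive definite matrices, and let $V$ be defined by \eqref{e:V}.
Among all convergent linear splittings that make any finite number of calls to
$J_{\Upsilon A}$ and $J_{\Sigma B^{-1}}$, the least dimension is
\[
\rank V=n_0+n_1-\dim\ker\big(\Upsilon^{-1}-L^\top\Sigma L\big).
\]
The lower bound holds even if convergence is required only for instances whose
resolvents are affine.
\end{teo}

\begin{proof}
Lemma~\ref{l:poly} can only decrease $d$, and there is nothing to prove if
$d\ge N$. If $d<N$, then Proposition~\ref{p:hidden} and Lemma~\ref{l:point}
give
\[
d\ge2(N-r)-(N-2r+\kappa)=N-\kappa=\rank V.
\]
Only affine resolvents were used. Conversely, $\ker V$ is critical by
Proposition~\ref{p:two}, so Proposition~\ref{p:constr} with $W=V^2$ provides a
convergent linear splitting of dimension $\rank V$. The formula for the rank
follows by taking a Schur complement.
\end{proof}

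\begin{rem}
\begin{enumerate}
\item If $\|\sqrt\Sigma L\sqrt\Upsilon\|\le1$, the minimum is attained with two
calls by \eqref{e:pd}, run in the range of $V$ as in \cite[Theorem~3.3]{br}. If
the norm is less than $1$, no convergent linear splitting saves even one
coordinate.
\item The number of calls is arbitrary, but it must be fixed. The subspace
$T=\{(\Upsilon L^\top u,u)\mid u\in\ran L\}$ has dimension $r$ and property
$(\mathrm C_+)$, which is all that Steps 1 and 2 of
Proposition~\ref{p:constr} use. Take $\ker W=T$, run these steps with $k=n$ at
iteration $n$, and set $z_{n+1}=Pp$. This iterates the firmly nonexpansive map
$z\mapsto P\bar p$ with summable relative errors, so it converges while storing
only $N-r$ coordinates. When $\kappa<r$, Theorem~\ref{t:main} shows that no
fixed value of $k$ gives a convergent splitting.
\item Both lower bounds use the requirement that the algorithm work for spaces
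$\K$ of large dimension and for operators that are not subdifferentials. We do
not know whether, for $m\ge2$ or with several preconditioners per block, a
convergent linear splitting can have dimension below the least admissible rank
given by Theorem~\ref{t:metric}.
\end{enumerate}
\end{rem}

\subsection{Case $L=1$: Douglas--Rachford splitting}
For the inclusion $0\in Ax+Bx$, a linear splitting of dimension $1$ is a
resolvent splitting without lifting in the sense of \cite{ryu}. The next result
is contained in \cite[Theorems~1 and~2]{ryu} when the splitting is frugal, in
which case dimension two already suffices.

\begin{cor}\label{c:dr}
Let $\alpha,\beta>0$. Consider iterations without lifting that are built from
vector addition, scalar multiplication, and any finite number of evaluations of
$J_{\alpha A}$ and $J_{\beta B}$. There is such an iteration that converges
unconditionally in every finite dimension if and only if $\alpha=\beta$.
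\end{cor}

\begin{proof}
Since $J_{\beta B}w=w-\beta J_{\beta^{-1}B^{-1}}(w/\beta)$,
Theorem~\ref{t:main} applies with $L=1$, $\Upsilon=\alpha$ and
$\Sigma=1/\beta$. The matrix $V$ has rank $1$ if $\alpha=\beta$ and rank $2$
otherwise.
\end{proof}

For subdifferentials the situation is different, since unequal step-sizes are
then possible without lifting \cite{nag}.

\end{document}
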